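# HOW MANY T-SETS DOES A LINEAR TWO-LEVEL PROGRAMMING PROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A T-set is a set of behavioral activities, at least one of which must be used by any solution that beats a given value. Section 2 determines how many such sets are needed, in the worst case, to certify an approximate optimum of a linear two-level problem. Sections 3 and 4 turn the count into a search procedure, which is discussed in Section 5. Section 6 works through an example, and Section 7 lists what remains open.

T-sets drive the implicit search of Candler and Townsley [4]. The search visits behaviorally optimal bases, records a T-set at each, and can stop only when no such basis meets every set recorded. Its authors prove that it is finite, and conjecture that attention to the tightness of the T-sets would improve it substantially. Their largest model has 53 rows and 314 behavioral activities. This suggests a question. *If the T-sets are chosen as well as possible, how many are needed, and must their number grow with the number of activities?*

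We answer it for problems with a non-degenerate behavioral objective, scaled so that the behavioral levels sum to one and the resource and policy data lie in $[-1,1]$. Let there be $m\ge3$ behavioral rows and at most $K\ge2$ extreme policies. Allow a tolerance $\varepsilon$ in the resource rows and $2\varepsilon$ in the policy objective. Then:

i) For fixed $m$, the worst-case number of T-sets is, up to constant factors,
$$\Phi=\varepsilon^{-(m-2)}\min\{K,\ \varepsilon^{-1/2}\}.\tag{1}$$
The upper bound does not involve the number of activities. The exponent is $m-2$ for one policy variable and $m-\tfrac32$ when $K$ is unrestricted. A modified search attains the bound whatever the order in which it visits bases.

ii) For fixed $\varepsilon\le1/10$ and $K$ polynomial in $m$, $m^{O(\log m)}$ T-sets suffice. For infinitely many $m$, $m^{\Omega(\log m)}$ are needed with one policy variable.

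iii) The tolerance in the rows cannot be dropped. Without it, three rows and one policy variable can require arbitrarily many T-sets, even with a constant tolerance in the objective.

iv) There are three-row problems in which two T-sets prove exact optimality, while the original search needs arbitrarily many, whatever choices it makes. This confirms the conjecture as regards the number of T-sets.

These are counts of T-sets and of policy L.P. problems. They do not include the work of selecting the next basis, and they are not running times.

The best earlier bound known to us is the number of behaviorally optimal bases. With $n$ activities this is $O(n^{\lfloor m/2\rfloor})$, by McMullen's upper bound theorem [10]. Later work on complexity concerns running time. The problem is polynomial for fixed $m$ (see Ketkov and Prokopyev [8]), but Buchheim and Duer [3] show it to be W[P]-hard in that parameter. For unrestricted $m$, Sugishita and Carvalho [11] show it to be NP-complete with one policy variable. Close relatives of T-sets are the satisfiability cuts of Hu, Mitchell, Pang, Bennett and Kunapuli [7], who also give a procedure for tightening them.

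The nearest geometric result is Dudley's [5]. He shows that $O(\varepsilon^{-(m-1)/2})$ hyperplanes separate a convex body of bounded size from every *point* at distance $\varepsilon$. We have to separate whole *simplices*, each by a single hyperplane. A net of all directions does this with $O(\varepsilon^{-(m-1)})$ hyperplanes. The exact order (1) comes from the fact that the simplices belonging to behaviorally optimal bases do not overlap. Our proof borrows Dudley's nearest-point map. The upper bound in ii) is the sampling argument of Althöfer [2] and of Lipton, Markakis and Mehta [9]. The lower bound in ii) adapts the use of subspaces and Hadamard matrices in work on cover numbers; see Alon, Lee and Shraibman [1].

## 2. GEOMETRY OF T-SETS

### 2.1 Problem Definition

Let $m\ge3$ and $d=m-1$. Behavioral activity $j$, for $j=1,\dots,n$, has a resource column $a_j\in\mathbb R^d$, a behavioral payoff $p_j$ and a policy payoff $q_j$.

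A setting of the policy variables matters only through the resources $r\in\mathbb R^d$ that it leaves to the behavioral decision maker, and through its direct payoff $s$. The permitted pairs $(r,s)$ form a polytope $Y$ with at most $K$ vertices, the *extreme policies*, where $K\ge2$. Restraints involving only policy variables are absorbed in $Y$ and are not counted in $m$. With one policy variable, $Y$ is a segment and we can take $K=2$.

**P2** – Maximize $s+q\cdot x$ over $(r,s)\in Y$ and $x$, where $x$ maximizes $p\cdot x$ subject to
$$\sum_j x_ja_j=r,\qquad \sum_jx_j=1,\qquad x\ge0.\tag{2}$$

A triple $(x,r,s)$ with $(r,s)\in Y$ that satisfies (2) is called *admissible*, whether or not $x$ is behaviorally optimal. We assume that:

a) All points $(a_j,q_j)$, and the set $Y$, lie in $[-1,1]^m$.

b) An admissible triple exists, and the $a_j$ span $\mathbb R^d$ affinely.

c) Whenever an affine function $\pi$ satisfies $\pi(a_j)\ge p_j$ for all $j$, the columns at which equality holds are affinely independent.

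Any problem with bounded variables can be brought to the form (2), with a), by scaling and adding one row and one slack. Tolerances refer to the scaled problem. Condition c) excludes behavioral degeneracy, as does [4], and it holds for generic $p$. The optimal value of P2 is denoted by $f^*$.

### 2.2 Related L.P. Problems

A *behaviorally optimal basis*, or BOB, is a set $B$ of $m$ activities at which equality holds in c) for some $\pi$. Let $Q_B$ be the simplex with vertices $a_j$, $j\in B$.

By L.P. duality these simplices cover the convex hull of the columns. For $r\in Q_B$ the behavioral optimum is unique and uses only activities of $B$. It follows that *the simplices $Q_B$ have disjoint interiors*.

The policy L.P. problem of [4], with a tolerance added, is:

**P4($\varepsilon$)** – Given a BOB $B$, maximize $s+q\cdot x$ over $(r,s)\in Y$ and $x\ge0$ supported in $B$, subject to
$$\sum_jx_j=1,\qquad \Big\|\sum_jx_ja_j-r\Big\|_\infty\le\varepsilon .$$

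Call its value $f_\varepsilon(B)$, with $-\infty$ for infeasibility, and put $f^*_\varepsilon=\max_Bf_\varepsilon(B)$. Thus $f_0(B)$ is the high-point value of $B$, and $f^*_0=f^*$. The tolerance does not relax behavioral optimality: $x$ is the exact response to a resource vector within $\varepsilon$ of $r$. From now on $0<\varepsilon\le1$.

### 2.3 Two Definitions

**T-set:** A set $T$ of activities is a *T-set at level $z$* if every admissible triple with $s+q\cdot x>z$ has $x_j>0$ for some $j\in T$. It *excludes* $B$ if $B\cap T=\emptyset$.

**Complete family:** A family of T-sets at level $z$ is *complete* if every BOB is excluded by one of them. The least size of such a family is denoted by $\tau(z)$.

A complete family proves that $f^*\le z$. Conversely, the complement of $B$ is a T-set at level $z$ whenever $f_0(B)\le z$, so $\tau(z)$ is finite for $z\ge f^*$. A T-set remains one at every higher level, so $\tau$ is non-increasing.

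In [4], a $T^1$ set consists of the activities with negative policy reduced cost at a high-point. It is a T-set at the level of that high-point. A $T^3$ set, obtained from an infeasible basis, is a T-set at every level. The $T^2$ sets only enforce the requirement that a basis be a BOB, and we do not count them.

### 2.4 T-Sets from Price Vectors

Define
$$W=\{(r,\ t-s):\ (r,s)\in Y,\ 0\le t\le4\},\qquad h(v)=\max_{w\in W}v\cdot w .$$
This polytope has at most $2K$ vertices. For $-2\le z\le4$, put $y_j=(a_j,\ q_j-z)$, and let $\sigma_B$ be the convex hull of the $y_j$ with $j\in B$. Both $W$ and $\sigma_B$ lie in $[-5,5]^m$. For any *price vector* $v\in\mathbb R^m$, define
$$T(v,z)=\{j:\ v\cdot y_j\le h(v)\}.\tag{3}$$

This is a T-set at level $z$. Indeed, if an admissible triple has payoff $z+t$ with $t>0$, then $t\le4$, so that $\sum x_jy_j=(r,t-s)\in W$. Hence $v\cdot y_j\le h(v)$ for some $j$ with $x_j>0$.

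For a compact convex set $\sigma$, write
$$\operatorname{gap}(v)=\min\{v\cdot(y-w):\ y\in\sigma,\ w\in W\},$$
and say that $v$ *separates* $\sigma$ if $\operatorname{gap}(v)>0$. Then $T(v,z)$ excludes $B$ exactly when $v$ separates $\sigma_B$.

Finally,
$$f_\varepsilon(B)+\varepsilon\le z\quad\Longrightarrow\quad\|y-w\|_\infty\ge\varepsilon\ \text{ for all }y\in\sigma_B,\ w\in W.\tag{4}$$
For a closer pair, $y=\sum x_jy_j$ and $w=(r,t-s)$, would give a feasible solution of P4($\varepsilon$) with payoff greater than $z+t-\varepsilon$.

### 2.5 Geometry of Separation

Below, $|\cdot|$ is the Euclidean norm. The constants $C_m$ and $c_m>0$, and those hidden in $O(\cdot)$, depend only on $m$. The *projection* of a point of $\mathbb R^m$ consists of its first $d$ coordinates, and a vector is *horizontal* if its last coordinate is zero. An $\eta$-net of a set is a subset that comes within $\eta$ of each of its points.

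**Theorem 1**

*Let $m\ge3$, and let $W\subset[-5,5]^m$ be a polytope with at most $2K$ vertices. There is a list $\Lambda$ of at most $C_m\Phi$ unit vectors, depending only on $W$ and $\varepsilon$, with the following property.*

*In any family of $d$-simplices in $[-1,1]^d$ with disjoint interiors, at most $C_m\Phi$ members are exceptional. If $Q$ is not exceptional, then every compact convex $\sigma\subset[-5,5]^m$ that projects onto $Q$, and has distance at least $\varepsilon$ from $W$, is separated by a member of $\Lambda$.*

**Proof**

Put $D=10\sqrt m$. For any such $\sigma$,
$$|\operatorname{gap}(v)-\operatorname{gap}(v')|\le D|v-v'|,\tag{5}$$
and there is a unit vector $v_0$ with $\operatorname{gap}(v_0)\ge\varepsilon$. The plan is to move $v_0$, keeping a gap of order $\varepsilon$, until it reaches a prescribed set that has a small net. We give two constructions. The first proves the theorem when $K\ge\varepsilon^{-1/2}$, and the second when $K<\varepsilon^{-1/2}$.

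*First construction: $O(\varepsilon^{3/2-m})$ vectors and exceptions.*

Let $\Sigma$ be the boundary of $[-6,6]^m$. For $u\in\Sigma$, let $w(u)$ be the nearest point of $W$, and put
$$\nu(u)=\frac{u-w(u)}{|u-w(u)|}.$$
The maps $u\mapsto w(u)$ and $u\mapsto u-w(u)$ are 1-Lipschitz. Since $|u-w(u)|\ge1$, so is $\nu$. Also $h(\nu(u))=\nu(u)\cdot w(u)$. Conversely, suppose that $v$ is a unit vector, $w\in W$ and $h(v)=v\cdot w$. The ray from $w$ in direction $v$ meets $\Sigma$ in one point $u$, which depends continuously on $(w,v)$ and has $w(u)=w$ and $\nu(u)=v$.

Divide each facet of $\Sigma$ into congruent closed cubical cells of diameter at most $\delta=\sqrt\varepsilon/3$, using $O(\varepsilon^{-1/2})$ divisions along each edge. The union of the cell boundaries is covered by $O(\varepsilon^{-1/2})$ cubes of dimension $m-2$ and side 12. It therefore has an $\varepsilon/(2D)$-net of size $O(\varepsilon^{3/2-m})$. Put the images of these net points under $\nu$ into $\Lambda$. Add an $\varepsilon/(2D)$-net of the band of unit vectors with $|v_m|\le\sqrt\varepsilon$, which also needs $O(\varepsilon^{3/2-m})$ points.

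Call $Q$ exceptional if its interior contains the projection of $w(u_c)$ for some cell center $u_c$. The interiors are disjoint, so there are no more exceptions than cells. Their number is $O(\varepsilon^{-d/2})$, which is $O(\varepsilon^{3/2-m})$.

Suppose that $Q$ is not exceptional. If $v_0$ lies in the band, (5) finishes the argument. Otherwise choose $u_0\in\Sigma$ with $\nu(u_0)=v_0$, and a cell containing $u_0$. Let $u_c$ be its center and $w_c=w(u_c)$. The projection of $w_c$ is not interior to $Q$, so some horizontal unit vector $e$ satisfies $e\cdot(y-w_c)\ge0$ on $\sigma$. Put
$$v_t=\frac{v_0+te}{|v_0+te|},\qquad0\le t\le\tfrac12 .$$
Then
$$v_t\cdot(y-w_c)\ge2\varepsilon/3\qquad\text{for all }y\in\sigma.\tag{6}$$
As $e$ is horizontal and $v_0$ is outside the band, $1-(e\cdot v_0)^2>\varepsilon$. Measuring the distance from $v_{1/2}$ to the line spanned by $v_0$ gives
$$|v_{1/2}-v_0|\ge\tfrac13\sqrt{1-(e\cdot v_0)^2}>\delta.\tag{7}$$

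Let $\Gamma$ be the set of $u\in\Sigma$ with $\nu(u)=v_t$ for some $t$. The set
$$\{(t,w):\ 0\le t\le\tfrac12,\ w\in W,\ v_t\cdot w=h(v_t)\}$$
is compact, and has a non-empty convex fiber over each $t$. It is therefore connected, and so is its continuous image $\Gamma$. Now $\Gamma$ contains $u_0$, and by (7) it contains a point outside the chosen cell. Hence it contains a point $u$ on the boundary of that cell.

Write $v=\nu(u)$. Since $\nu(u_c)\cdot(w(u)-w_c)\le0$,
$$h(v)-v\cdot w_c=v\cdot(w(u)-w_c)\le(\nu(u)-\nu(u_c))\cdot(w(u)-w_c)\le\delta^2 .$$
With (6), this gives $\operatorname{gap}(v)\ge2\varepsilon/3-\varepsilon/9>\varepsilon/2$. By (5), the member of $\Lambda$ that comes from the net point nearest to $u$ separates $\sigma$.

*Second construction: $O(K\varepsilon^{2-m})$ vectors and exceptions.*

Put $\gamma=\varepsilon/(8\sqrt d)$ and $\eta=\gamma/(2D)$. For a vertex $w$ of $W$, let $N_w=\{v:\ v\cdot w=h(v)\}$ be its normal cone. Let $\Lambda$ be an $\eta$-net of the unit vectors that lie on a coordinate hyperplane or on the boundary of some $N_w$.

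Each hyperplane and each cone contributes $O(\eta^{2-m})$ points. To see this for a cone, take $M$ unit vectors on its boundary that are pairwise at least $\eta$ apart. Their multiples by $1+k\eta$, for integers $0\le k\le1/\eta$, are at least $M/\eta$ points with the same spacing. They lie on the boundary of a convex body contained in a ball of radius 2, and such a boundary holds only $O(\eta^{1-m})$ of them. Thus $|\Lambda|=O(K\varepsilon^{2-m})$.

Choose a vertex $w$ with $v_0\in N_w$, and let $\hat w$ be its projection. In two cases we can define a vector $v_1$ on a coordinate hyperplane.

1. The distance from $\hat w$ to $Q$ is at least $\gamma$. Let $v_1$ be a horizontal unit vector with $v_1\cdot(y-w)\ge\gamma$ on $\sigma$. Every $v$ on the segment from $v_0$ to $v_1$ has $|v|\le1$, and $v\cdot(y-w)\ge\gamma$ on $\sigma$.

2. Some horizontal unit vector $e$ has $|e\cdot(y-w)|\le4\gamma$ on $\sigma$. Choose $i$ with $|e_i|\ge1/\sqrt d$, and put $v_1=v_0-(v_{0i}/e_i)e$. Every $v$ on the segment from $v_0$ to $v_1$ has $|v|\le2\sqrt d$, and $v\cdot(y-w)\ge\varepsilon-4\gamma\sqrt d=\varepsilon/2$ on $\sigma$.

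In both cases the segment avoids zero, and $v\cdot(y-w)\ge\gamma|v|$ along it. Either it meets the boundary of $N_w$, or its end $v_1$ lies in $N_w$. At the point $v$ so obtained, $h(v)=v\cdot w$, and hence $\operatorname{gap}(v/|v|)\ge\gamma$. The nearest member of $\Lambda$ separates $\sigma$, by (5).

Whether either case applies depends only on $Q$ and $w$. Call $Q$ exceptional if neither applies for some vertex $w$. It remains to count the exceptions for a fixed $w$.

Such a $Q$ contains a point $a$ with $|a-\hat w|<\gamma$. Since case 2 fails, $Q$ has width greater than $3\gamma$ in every direction. In particular its altitudes exceed $3\gamma$, so it contains the ball of radius $3\gamma/m\le\gamma$ about its centroid $o$. Put $L=|o-a|+\gamma$. The convex hull of $a$ and this ball lies in $Q$, lies within $2L$ of $\hat w$, and has volume at least $c_m\gamma^{d-1}L$.

These hulls have disjoint interiors. Comparing volumes, there are $O(2^{k(d-1)})$ exceptions with $2^k\gamma\le L<2^{k+1}\gamma$. Since $L=O(1)$ and $d\ge2$, the sum over $k\ge0$ is $O(\gamma^{1-d})=O(\varepsilon^{2-m})$. Summing over the vertices completes the proof. ∎

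### 2.6 An Upper Bound

Apply Theorem 1 to the simplices $Q_B$, and fix $z$ with $f^*\le z\le4$. By (4), a non-exceptional BOB with $f_\varepsilon(B)\le z-\varepsilon$ is excluded by $T(v,z)$ for some $v\in\Lambda$. Every other BOB is excluded by its own complement. After enlarging $C_m$, we have proved:

**Theorem 2**

*For every problem of Section 2.1 and every $z$ with $f^*\le z\le4$,*
$$\tau(z)\le C_m\Phi+\#\{B:\ f_\varepsilon(B)>z-\varepsilon\},$$
*where $B$ ranges over the BOBs. In particular, $\tau(f^*_\varepsilon+\varepsilon)\le C_m\Phi$.*

The choice $z=f^*$ concerns the exact problem. It shows that exact optimality can be proved with $C_m\Phi$ T-sets, plus one for each nearly optimal basis.

### 2.7 Geometry of a Worst Case

Consider $d$ fields, each of which can be irrigated at a level $l=0,\dots,M$. Activity $(i,l)$ uses one unit of field $i$ and $l/M$ units of water. Its column is $(e_i,\ l/M)$, where $e_1,\dots,e_{d-1}$ are the unit vectors of $\mathbb R^{d-1}$ and $e_d=0$. Its behavioral payoff is given by
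$$p_{i,0}=0,\qquad p_{i,l}-p_{i,l-1}=-(dl+i).$$

An affine function of the columns has the form $\alpha_i+\beta l$. Where it dominates $p$, equality in field $i$ can hold only at levels that maximize $p_{i,l}-\beta l$. There are two such levels when $\beta=-(dl+i)$ for some $1\le l\le M$, and otherwise one. These critical values are all distinct. Hence c) holds, and the BOBs are
$$B(i,l)=\{(i',l):i'\le i\}\cup\{(i',l-1):i'\ge i\},\qquad1\le i\le d,\quad1\le l\le M.\tag{8}$$
Each BOB uses two consecutive levels, and $B(d,l)$ contains the whole of level $l$.

**Theorem 3**

*For all $m\ge3$, $K\ge2$ and $0<\varepsilon\le1$, there is a problem of Section 2.1 with $\tau(f^*_\varepsilon+2\varepsilon)\ge c_m\Phi$. For $K=2$ it has one policy variable.*

**Proof**

Put
$$\eta=d(d+3)\varepsilon,\qquad J=\max\Big\{1,\ \min\big\{K-1,\ \lfloor(6(d+3)\varepsilon)^{-1/2}\rfloor\big\}\Big\},\qquad P=\max\{1,\lfloor J/2\rfloor\}.$$

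Let $F$ be the piecewise linear interpolant of $\omega^2/4$ at $\omega=0,1/J,\dots,1$. It is convex, its slopes lie in $[0,\frac12]$, and
$$\omega^2/4\le F(\omega)\le\omega^2/4+1/(16J^2).\tag{9}$$
The policy maker supplies water $\omega$ at cost $F(\omega)$, and every field has area $1/d$. Formally, $Y$ is the convex hull of the $J+1\le K$ points
$$\big(1/d,\dots,1/d,\ k/J,\ -F(k/J)\big),\qquad k=0,\dots,J.$$

Let $\mathcal G$ be the set of $g\in(\eta\mathbb Z)^d$ with $\sum g_i=0$ and all $|g_i|\le\frac12$. The first $d-1$ entries can be any multiples of $\eta$ of size at most $1/(2d)$. So $|\mathcal G|\ge(2d\eta)^{1-d}$, and
$$R=P|\mathcal G|\ge c_m\Phi .$$
Take $M=2R$. Assign the members of $\mathcal G$ cyclically to the $R$ odd levels, and call the member assigned to level $l$ its *offset* $g^l$. Set
$$q_{i,l}=F(l/M)+g_i^l\quad(l\text{ odd}),\qquad q_{i,l}=-1\quad(l\text{ even}).$$

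We first bound $f^*_\varepsilon$. Take a BOB, let $l$ be its odd level, and let $\ell$ be a supporting line of $F$ at $l/M$ with slope in $[0,\frac12]$. Since $\ell\ge-\frac12$ on $[0,1]$, every activity $(i,l')$ of the BOB satisfies $q_{i,l'}\le\ell(l'/M)+g_i^l$.

Suppose that a solution of P4($\varepsilon$) uses areas $\lambda_i$ and water $\omega'$, while the policy supplies water $\omega$. Then $|\omega'-\omega|\le\varepsilon$ and $\sum|\lambda_i-1/d|\le2(d-1)\varepsilon$. Its payoff is at most
$$\ell(\omega')-F(\omega)+\sum_i(\lambda_i-1/d)g_i^l\le\varepsilon/2+(d-1)\varepsilon .$$
Hence $f^*_\varepsilon+2\varepsilon\le(d+2)\varepsilon$.

Next take two odd levels $l\ne l'$. Irrigate a fraction $\theta_i$ of field $i$ at level $l$ and the rest at level $l'$, where $\sum\theta_i=d/2$. Let the policy maker supply $\omega=(l+l')/(2M)$ at cost $F(\omega)$. This triple is admissible, and its payoff is
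$$\left[\frac{F(l/M)+F(l'/M)}2-F(\omega)\right]+\frac1d\sum_i(\theta_i-\tfrac12)(g_i^l-g_i^{l'}).\tag{10}$$
The bracket is non-negative by convexity.

If the offsets differ, their difference has an entry at least $\eta$ and an entry at most $-\eta$. Set $\theta_i=1$ at the first, $\theta_i=0$ at the second, and $\theta_i=\frac12$ elsewhere. Then (10) is at least $\eta/d=(d+3)\varepsilon$.

If the offsets agree, then $P\ge2$ and $|l-l'|/M\ge1/P\ge2/J$. By (9) and the choice of $J$, the bracket is at least $3/(16J^2)\ge(d+3)\varepsilon$.

Thus no T-set at level $f^*_\varepsilon+2\varepsilon$ avoids two odd levels. The $R$ bases $B(d,l)$ with $l$ odd must be excluded by $R$ different T-sets. ∎

Theorems 2 and 3 together give:

**Corollary**

*For fixed $m\ge3$, the largest value of $\tau(f^*_\varepsilon+2\varepsilon)$ over the problems of Section 2.1 is of exact order $\varepsilon^{-(m-2)}\min\{K,\varepsilon^{-1/2}\}$, uniformly in $K\ge2$ and $0<\varepsilon\le1$.*

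### 2.8 Many Rows, and Exact Rows

The bound (1) is exponential in $m$. If the tolerance is held fixed while $m$ grows, far fewer T-sets suffice.

**Theorem 4**

*Every problem of Section 2.1 satisfies*
$$\tau(f^*_\varepsilon+\varepsilon)\le(2m)^{\lceil200\,\varepsilon^{-2}\ln(4mK)\rceil}.$$
*If $\varepsilon\le1/10$ and $m=4^k+2$ with $k\ge1$, there is a problem with one policy variable for which*
$$\tau(f^*_\varepsilon+2\varepsilon)\ge2^{k^2}=(m-2)^{\frac14\log_2(m-2)}.$$

Both upper bounds measure the tolerance from $f^*_\varepsilon$ rather than from $f^*$. The next result shows that this cannot be avoided.

**Theorem 5**

*For every $N$ there is a problem of Section 2.1, with $m=3$ and one policy variable, such that $f^*=0$ and $\tau(z)\ge N$ for all $0\le z<4/5$.*

These two theorems are proved in Appendices I and II.

## 3. ALGORITHMIC PRINCIPLES

Theorem 2 uses the level $f^*_\varepsilon+\varepsilon$, which a search does not know in advance. Two observations remove the difficulty.

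First, neither the list $\Lambda$ nor the set of exceptional bases depends on $z$. The search can therefore store price vectors, and recompute their T-sets from (3) whenever the level rises. No vector has to be found twice.

Second, the level can be kept $2\varepsilon$ above the value of the incumbent. Each new basis then either raises the level by more than $\varepsilon$ or satisfies the hypothesis of (4).

## 4. ALGORITHM

1. Construct $\Lambda$. Take an admissible triple, and let $B_*$ be a BOB whose simplex contains its resource vector. Set $z=f_\varepsilon(B_*)+2\varepsilon$ and $V=E=\emptyset$.

2. Select any BOB $B\notin E$ that meets $T(v,z)$ for every $v\in V$. If there is none, go to Step 5.

3. Solve P4($\varepsilon$) for $B$. If $f_\varepsilon(B)+\varepsilon>z$, set $B_*=B$ and $z=f_\varepsilon(B)+2\varepsilon$, and go to Step 2.

4. If $T(v,z)$ excludes $B$ for some $v\in\Lambda$, add one such $v$ to $V$. Otherwise add $B$ to $E$. Go to Step 2.

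5. Return the solution of P4($\varepsilon$) for $B_*$.

**Theorem 6**

*For every problem of Section 2.1, and whatever selections are made in Step 2, the algorithm solves at most $C_m\Phi$ policy L.P. problems. It returns a policy $(r,s)\in Y$ and the exact behavioral response $x$ to a resource vector within $\varepsilon$ of $r$ in each row, with $s+q\cdot x\ge f^*-2\varepsilon$.*

**Proof**

The level stays in $[-2+2\varepsilon,\ 2+2\varepsilon]$, and each update raises it by more than $\varepsilon$. There are thus at most $4/\varepsilon$ updates, and $4/\varepsilon\le4\Phi$ because $m\ge3$.

A vector added in Step 4 is new, since $B$ was selected to meet $T(v,z)$ for all $v\in V$. A basis added to $E$ is new, and it is exceptional by (4) and Theorem 1. So Step 4 is executed $O(\Phi)$ times.

At termination, the sets $T(v,z)$ for $v\in V$ and the complements of the bases in $E$ form a complete family at level $z$. Hence $f^*\le z=f_\varepsilon(B_*)+2\varepsilon$. ∎

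## 5. REMARKS

**Step 1.** The list depends only on $Y$ and $\varepsilon$. It can be prepared before the behavioral activities or their objective are known.

**Step 2.** Requiring $B\notin E$ is the same as requiring $B$ to meet the complements of the bases in $E$. This step is therefore the selection problem of [4], and can be carried out with the $T^2$ sets used there. Theorem 6 says nothing about its cost.

**Steps 3 and 4.** A $T^1$ set is valid at the high-point of the basis that produced it, however poor that basis may be. The set (3) has only to be valid at the current level $z$. This freedom is what allows one price vector to serve for many bases.

**Step 5.** The final family is complete at level $f^*_\varepsilon+2\varepsilon$ as well. By Theorem 3, no other rule for generating T-sets can guarantee such a family of smaller order.

## 6. NUMERICAL EXAMPLE

Take the model of Section 2.7 with two fields, each of area $\frac12$, and with $M=2N$. For legibility we let activity $(i,l)$ use $l$ units of water, and leave the payoffs unscaled. Scaling does not affect the argument.

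The one policy variable withholds water from a stock of $M-\frac34$, and has no direct payoff. The policy payoffs are:

| Level | Field 1 | Field 2 |
|---|---|---|
| $l$ odd | $l/M$ | $-l/M$ |
| $l$ even, $l<M$ | $-1$ | $-1$ |
| $l=M$ | $8$ | $-1$ |

By (8), every BOB that avoids level $M$ has a high-point value of at most 0. The basis $B(2,M)$ needs at least $M-\frac12$ units of water, and is infeasible. The optimum is the high-point of $B(1,M)$:
$$x_{1,M}=x_{1,M-1}=\tfrac14,\qquad x_{2,M-1}=\tfrac12,\qquad f^*=2-\frac{M-1}{4M}.$$

*Two T-sets suffice.* Without activity $(1,M)$ no admissible payoff exceeds 1. So $\{(1,M)\}$ is a T-set at level $f^*$, and it excludes every BOB except $B(1,M)$ and $B(2,M)$.

A solution confined to the top two levels has $x_{1,M}+x_{2,M}\le\frac14$, and its payoff is at most $f^*$. So the activities below level $M-1$ form a second T-set, which excludes the remaining two bases.

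*The original search needs at least $N$.* Consider the $N$ feasible bases $B(2,l)$ with $l$ odd. A $T^3$ set excludes no feasible basis, so it excludes none of these.

A $T^1$ set from a BOB that avoids level $M$ is a T-set at level 0. For odd $l<l'$, equal amounts of $(1,l')$ and $(2,l)$ are admissible and have positive payoff. Such a set therefore excludes at most one of the $N$ bases.

There remains the $T^1$ set of $B(1,M)$. All three of its activities are positive at the high-point, so the policy shadow prices are determined, and water is priced at $8-(M-1)/M>7$. Every activity below level $M-1$ is then valued at less than $-6$, and so belongs to this $T^1$ set. Each of the $N$ bases contains such an activity, so none is excluded.

For $N=50$ there are 3 rows and 202 activities, and $f^*=1.7525$. The original search generates at least 50 T-sets, even if it starts at the optimum, where two would have been enough.

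## 7. CONCLUSION

Once the resource rows are allowed a tolerance, the number of T-sets needed for a scaled, non-degenerate problem is bounded independently of the number of behavioral activities. For a fixed number of rows, its worst-case order is (1).

Three matters are left open. We have not determined how the constants grow with $m$. The problems of Theorem 3 have on the order of $\Phi$ activities, so the worst case for much smaller $n$ is unknown. Finally, the upper bound (1) rests on one fixed family of non-overlapping simplices $Q_B$. It does not cover policies that change the behavioral objective, since these change the family.

## Appendix I: Problems with Many Rows

We prove Theorem 4.

*Upper bound.* Put $z=f^*_\varepsilon+\varepsilon$ and $N=\lceil200\varepsilon^{-2}\ln(4mK)\rceil$. For any BOB, (4) and the separation theorem give a vector $v_0$ with $\|v_0\|_1=1$ and $\operatorname{gap}(v_0)\ge\varepsilon$.

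Draw $N$ signed coordinate vectors independently, choosing coordinate $i$ with probability $|v_{0i}|$ and giving it the sign of $v_{0i}$. Let $v$ be their average. For a vertex $y$ of $\sigma_B$ and a vertex $w$ of $W$, the number $v\cdot(y-w)$ is an average of $N$ independent variables in $[-10,10]$, each with mean at least $\varepsilon$. By Hoeffding's inequality [6], it is non-positive with probability at most
$$\exp(-N\varepsilon^2/200)\le1/(4mK).$$
There are at most $2mK$ such pairs, so some outcome $v$ separates $\sigma_B$. The sets $T(v,z)$, taken over the at most $(2m)^N$ possible averages, therefore form a complete family.

*Lower bound.* Let $G=\mathbb F_2^{2k}$. The graphs of the linear maps $\mathbb F_2^k\to\mathbb F_2^k$ give $R=2^{k^2}$ distinct subspaces $U_1,\dots,U_R$ of $G$, each of dimension $k$. For $\alpha\in G$, let
$$\chi(\alpha)=\big((-1)^{\xi\cdot\alpha}\big)_{\xi\in G}.$$
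These $4^k$ vectors are linearly independent.

The model has one resource row for each $\xi\in G$, and one water row. Activities are arranged in levels $l=0,\dots,2R$, and those at level $l$ use water $l/(2R)$. Their remaining entries $\bar a$ and their policy payoffs are as follows.

- Each even level contains all the vectors $\pm\chi(\alpha)$, with $q=-1$.
- Level $2i-1$ contains $\chi(\alpha)$ with $q=\frac13$ for $\alpha\in U_i$, and $-\chi(\alpha)$ with $q=-\frac13$ for $\alpha\notin U_i$.

The policy variable sets the water anywhere in $[0,1]$, with no direct payoff. The other resources are fixed at zero. The behavioral payoff at level $l$ is $-l^2$, plus a small generic perturbation that ensures c).

*Each odd level $l_0$ lies in a BOB.* The affine function $l_0^2-2l_0l$ equals $-l^2$ at level $l_0$, and exceeds it by at least 1 at the other levels. The columns of level $l_0$ are affinely independent. After a small perturbation, the function can therefore be adjusted to equal $p$ on this level and still dominate $p$. This gives a non-empty face of the behavioral dual polyhedron, and any vertex of that face gives the required BOB.

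*No BOB contains activities from two odd levels.* If the perturbation is small enough, every BOB is dual feasible for the unperturbed payoffs. Suppose that an affine $\pi$ dominates those payoffs, with equality at columns of odd levels $l<l'$. Choose an even level $l''$ between them. The segment joining the two columns crosses level $l''$ within the convex hull of that level's columns, so $\pi\ge-(l'')^2$ at the crossing. Strict concavity of $-l^2$ gives $\pi<-(l'')^2$ there, a contradiction.

Now let $u_i$ be the average of the coordinate vectors indexed by $U_i^\perp$. Then $\|u_i\|_1=1$, and $u_i\cdot\chi(\alpha)$ is 1 for $\alpha\in U_i$ and 0 otherwise. Consequently
$$q\le\tfrac23\,u_i\cdot\bar a-\tfrac13$$
for every activity at level $2i-1$ or at an even level. Each BOB consists of such activities for some $i$. Hence $f^*_\varepsilon\le\frac23\varepsilon-\frac13$, and $f^*_\varepsilon+2\varepsilon<0$ when $\varepsilon\le1/10$.

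For $i\ne i'$, choose $\alpha\in U_i\setminus U_{i'}$. Equal amounts of $\chi(\alpha)$ from level $2i-1$ and $-\chi(\alpha)$ from level $2i'-1$ are admissible, and have payoff 0. So no T-set at level $f^*_\varepsilon+2\varepsilon$ avoids two odd levels. Since each odd level lies in a BOB, a complete family has at least $R$ members. ∎

## Appendix II: Problems with Exact Rows

We prove Theorem 5. Use levels $l=0,\dots,2N$ and columns in $\mathbb R^2$.

- An even level has one activity, with column $(0,\ l/(2N))$ and $q=-1$.
- An odd level has two activities, with columns $(\pm3^{-l},\ l/(2N))$ and $q=\pm1$ respectively.

The policy maker chooses $r=(0,\omega)$ with $0\le\omega\le1$, and has no direct payoff. The behavioral payoff at level $l$ is $-l^2$, with a small generic perturbation.

The line through the values of $-l^2$ at two consecutive levels lies strictly above its values at all other levels. So the three activities of any two consecutive levels form a BOB, both before and after the perturbation. Their triangles cover the segment of permitted resource vectors. In every behavioral response, the two activities of an odd level are therefore used equally. The payoff is at most 0, and it equals 0 when $\omega$ is the water use of an odd level. Thus $f^*=0$.

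Take odd levels $l<l'$. Give weight $3^{-l}/(3^{-l}+3^{-l'})\ge\frac9{10}$ to the positive activity of level $l'$, and the remaining weight to the negative activity of level $l$. The first resource row sums to zero, so the mixture is admissible. Its payoff is at least $\frac45$.

Hence no T-set at a level below $\frac45$ avoids two odd levels. Each of the $N$ odd levels lies in a BOB, so $\tau(z)\ge N$ for $0\le z<\frac45$. ∎
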